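# Beyond Ridge Regression with Frequent Directions: The One-Pass Space of SVMs and Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier in $\mathbb R^d$ with ridge penalty $\gamma$ can be trained to accuracy $\varepsilon$ in one pass by storing a sample of $O(1/\gamma\varepsilon)$ rows. For the squared loss, Frequent Directions (FD) is quadratically better in $\varepsilon$. It has been open whether such a saving exists for SVMs or logistic regression in high dimension. We show that the answer depends on the analyticity of the loss. For SVMs we prove a lower bound of $\tilde\Omega(d/\gamma\varepsilon)$ bits, improving on $\Omega(1/\sqrt\varepsilon)$ and showing that sampling is essentially optimal. For every real-analytic loss, a lifted form of FD beats sampling by a power of $\varepsilon$, and for small $\gamma$ no other classification loss admits such a saving. Logistic regression needs space $\tilde\Theta(d/\sqrt\varepsilon)$ when $\gamma>1/\pi^2$, and $d\,\varepsilon^{-1+\Theta(\sqrt\gamma)}$ when $\gamma$ is small.

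## 1 Introduction

Regularized linear classifiers are often fitted to data that can be read only once. Given a convex loss $\varphi$ and a matrix $A\in\mathbb R^{n\times d}$ with rows $\|a_i\|\le1$ (labels are absorbed into the rows), the task is

$$\min_{x\in\mathbb R^d}\Big\{f_A(x)=\frac1n\sum_{i=1}^n\varphi(\langle a_i,x\rangle)+\frac\gamma2\|x\|^2\Big\}.\tag{1}$$

The hinge loss $(1-t)_+$ gives the SVM, and $\ln(1+e^{-t})$ gives logistic regression. The rows arrive in arbitrary order, and we must return $\hat x$ with $f_A(\hat x)\le f_A(x^\star)+\varepsilon$, where $x^\star$ is the minimizer.

The general-purpose method is sampling. For a 1-Lipschitz loss, $O(1/\gamma\varepsilon)$ random rows suffice (Sridharan et al., 2008), so the space is $O(d/\gamma\varepsilon)$. Andoni et al. (2020) studied whether this can be improved for SVMs. They improved it for $d\le2$. In high dimension their lower bound for optimization is only $\Omega(1/\sqrt\varepsilon)$.

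For ridge regression, sampling is known to be wasteful. An $m$-row FD sketch (Liberty, 2013) has covariance error $O(1/m)$, against $O(1/\sqrt m)$ for a sample. For fixed $\gamma$ this gives space $O(d/\sqrt\varepsilon)$ (Shi & Phillips, 2020). Dickens (2020) built an analysis of sketched ridge regression on one principle: FD's error is sandwiched in the Löwner order between zero and a small multiple of the identity, which the regularizer absorbs.

However, the squared loss sees the data only through two moments, and classification losses do not. This leaves two questions.

1. **Sketching.** Does the advantage of FD survive for losses such as the logistic loss?
2. **Optimality.** For which losses is sampling already optimal? Is the hinge loss one of them?

### 1.1 Contributions

We answer both questions in high dimension.

1. **Upper bounds.** We run FD on nonlinearly lifted rows and obtain a rank-$m$ surrogate for $A$. For $d\ge1/\varepsilon$ this solves (1) in space $O(d\varepsilon^{-\beta})$. Here $\beta<1$ for every real-analytic loss and $\beta=1/2$ for every entire loss (Theorem 2).
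2. **Lower bounds.** SVMs need $\tilde\Omega(d/\gamma\varepsilon)$ bits (Theorem 3). Logistic regression needs $d\varepsilon^{-1+O(\sqrt\gamma)}$ bits (Theorem 4). Any saving of a power of $\varepsilon$ forces the loss to be analytic (Theorem 5), and the exponent $1/2$ cannot be improved (Theorem 6).

Thus, for a classification loss and all sufficiently small $\gamma$, *sampling can be beaten by a power of $\varepsilon$ if and only if the loss is real-analytic*. Infinite differentiability is not enough.

### 1.2 Related Work

| Loss | Regularization | Upper bound on $\beta$ | Lower bound on $\beta$ |
|---|---|---|---|
| Entire | any $\gamma$ | $1/2$ | $1/2$ |
| Logistic | $\gamma>1/\pi^2$ | $1/2$ | $1/2$ |
| Logistic | small $\gamma$ | $1-c\sqrt\gamma$ | $1-C\sqrt\gamma$ |
| Real-analytic, not entire | small $\gamma$ | $<1$ | $1-O(\gamma^{1/3})$ |
| Not real-analytic (e.g. hinge) | small $\gamma$ | $1$ (sampling) | $1$ |

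*Table 1: The best exponent $\beta$ for which space $d\varepsilon^{-\beta+o(1)}$ suffices, for classification losses with $\gamma$ fixed and $d\ge1/\varepsilon$.*

Andoni et al. (2020) and Li et al. (2023) give nearly tight bounds for *evaluating* the SVM objective at a query point. Dexter et al. (2024) give lower bounds for evaluating the logistic loss. Such bounds do not transfer directly to optimization, where only one vector is returned.

For logistic regression there are sampling coresets (Samadian et al., 2020), discrepancy-based coresets whose size grows with $d$ (Karnin & Liberty, 2019), and oblivious sketches with at least $d$ rows (Munteanu et al., 2021, 2023). Huggins et al. (2017) replace the loss by a polynomial of degree $q$ and store about $d^q$ moments. To our knowledge, no earlier method saves a power of $\varepsilon$ over sampling when $d$ is large.

Several of our ingredients have precedents.

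- Lemma 1 is a version of the online PCA of Karnin & Liberty (2015).
- FD was run on concatenated rows by Ye et al. (2016), and on kernel features by Ghashami et al. (2016b).
- Representing sigmoids in a power-series kernel is due to Shalev-Shwartz et al. (2011).
- Deriving space lower bounds from the spectrum of an inner-product kernel follows Li et al. (2021), who separate even from non-even $p$ for $\ell_p$ subspace sketches.

**Our Approach.** FD's error is positive semidefinite, so it defines a seminorm on functions of the data. The error in the gradient of (1) is essentially an inner product between a linear function and a derivative of the loss. FD makes the first factor $O(1/\sqrt m)$, which only matches sampling. Lifting makes the second factor small as well, provided the loss is well approximated by polynomials. If it is not, we show that appended rows can steer the minimizer so that it reveals the earlier rows.

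**Paper Outline.** Section 2 fixes the model. Section 3 gives the algorithm and Section 4 the lower bounds. The proofs are in the appendices.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the Löwner order. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. The letters $c,C$ denote positive constants.

**Frequent Directions.** One FD step appends a row to an $m$-row sketch, giving $W=U\Sigma V^\top$ with $m+1$ rows. With $s=\sigma_{m+1}^2$, the new sketch is $B=TW$, where $T$ consists of the first $m$ rows of $\operatorname{diag}\big(\sqrt{1-s/\sigma_i^2}\big)U^\top$. Diagonal entries with $\sigma_i=0$ are set to zero. The following is immediate from the SVD.

**Fact 1** (Liberty, 2013; Ghashami et al., 2016a). *The matrix $T$ is computable from $WW^\top$, and $\|T\|\le1$. The rows of $B$ are orthogonal, and*
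$$0\preceq W^\top W-B^\top B\preceq sI,\qquad\|W\|_F^2-\|B\|_F^2=(m+1)s.$$

**Modelling Assumptions.** A *loss* is a convex $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)\le1$. We write $\varphi'$ for its left derivative.

Put $R=\gamma^{-1/2}$. Then $\|x^\star\|\le R$. Indeed, with $t_i=\langle a_i,x^\star\rangle$ and suitable $\psi_i\in\partial\varphi(t_i)$, optimality gives $\gamma\|x^\star\|^2=-\frac1n\sum_i\psi_it_i$. Convexity gives $-\psi_it_i\le\varphi(0)-\varphi(t_i)\le1$.

A *classification loss* is a 1-Lipschitz loss with $\varphi'\le-\kappa$ on $(-\infty,\kappa]$ for some $\kappa\in(0,1]$. The hinge loss has $\kappa=1$ and the logistic loss has $\kappa=1/3$. Only the lower bounds use this condition.

**Streaming model.** An algorithm knows $n,d,\varphi,\gamma,\varepsilon$, makes one pass, and must succeed with probability $2/3$ on every stream. Lower bounds count bits and allow unlimited time and free randomness. Upper bounds count words of $O(\log(nd/\varepsilon))$ bits retained between rows. We analyse exact arithmetic first and treat rounding in Appendix B.3.

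## 3 Lifted Frequent Directions

For $\|y\|\le1$ define
$$\Phi(y)=\bigoplus_{j\ge0}\frac{y^{\otimes j}}{\sqrt{(j+1)(j+2)}}.$$
Then $\|\Phi(y)\|\le1$, and $\langle\Phi(y),\Phi(y')\rangle$ is an explicit function of $\langle y,y'\rangle$.

We would like to sketch the rows $(a_t,\Phi(a_t))$, but that needs inner products with rows that have been discarded. We therefore lift a low-dimensional projection $y_t$ of each row, whose coordinates are cheap to keep. A second FD sketch chooses the projection.

> **Algorithm 1: Lifted Frequent Directions** (sketch size $m\le n$)
>
> Start with an empty orthonormal basis $V$, a zero sketch $B_0\in\mathbb R^{m\times d}$, and an $m\times0$ matrix $S$. For $t=1,\dots,n$:
>
> 1. Set $y_t=VV^\top a_t$ and store its coordinates $V^\top a_t$.
> 2. Apply an FD step to $B_0$ with the row $a_t-y_t$. For each row of $B_0$ with squared norm above $n/m$, add its direction to $V$ and zero that row.
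> 3. Let $H$ have rows $(a_i,\Phi(y_i))$ for $i\le t$, and put $S'=\operatorname{diag}(S,1)$. Compute the matrix $T$ of the FD step for $W=S'H$. Set $S\leftarrow TS'$ and update the stored product $SA$.
>
> Return $\tilde A=S^\top(SA)$ in factored form.

The matrix $H$ is never formed, because $WW^\top$ can be computed from $S'A$, $S'$ and the stored coordinates. The algorithm is deterministic and runs in polynomial time. By the next lemma it stores $O(m(d+n))$ numbers.

**Lemma 1.** *$V$ has at most $m$ columns, and the matrix $Y$ with rows $y_t$ satisfies $\|A-Y\|^2\le3n/m$.*

Tracking $S$ lets us read the Löwner sandwich on the side of the samples.

**Lemma 2.** *The matrix $Q=I-S^\top S$ satisfies $0\preceq Q\preceq I$ and $H^\top QH\preceq(2n/m)I$. Moreover, $A-\tilde A=QA$.*

Call a function on $[-1,1]$ *$(\delta,\Lambda)$-simple* if it is uniformly within $\delta$ of a power series $\sum_jg_jz^j$ with $\sum_j(j+3)|g_j|\le\Lambda$.

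**Theorem 1.** *Suppose $|\varphi''|,|\varphi'''|\le M$ on $\mathbb R$, and that $z\mapsto\varphi'(Rz)$ and $z\mapsto\varphi''(Rz)$ are $(\delta,\Lambda)$-simple. Then for all $\|x\|\le R$,*
$$\|\nabla f_A(x)-\nabla f_{\tilde A}(x)\|\le C(1+R)\Big(\frac\delta{\sqrt m}+\frac{\Lambda+M(1+R)}m\Big).$$

Only the part of the loss that the series misses pays the sampling rate $1/\sqrt m$. The rest enjoys the FD rate $1/m$. To remove the dependence on $n$, we pass a uniform sample of $O(1/\varepsilon)$ rows through Algorithm 1 without storing it.

**Theorem 2.** *Fix a loss $\varphi$ and $\gamma>0$. Suppose that $\varphi$ agrees near $[-R,R]$ with a function holomorphic on one of the following sets.*

1. *A neighbourhood of the disc $|z|\le R$. In this case put $h=1$.*
2. *The open ellipse with foci $\pm R$ and semi-minor axis $b>0$. In this case take any $h\in(0,1)$ with $h<\operatorname{arsinh}(b/R)/\operatorname{arsinh}(1)$.*

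*Then (1) can be solved in one pass with $O\big(\varepsilon^{-1/(1+h)}(d+1/\varepsilon)\big)$ words. The constant depends on $\varphi,\gamma,h$.*

Case 1 covers every entire loss, including the exponential loss. Case 2 covers every real-analytic loss. The logistic loss is holomorphic on $|\operatorname{Im}z|<\pi$, so it falls under case 1 when $\gamma>1/\pi^2$. Otherwise any $h<\operatorname{arsinh}(\pi\sqrt\gamma)/\operatorname{arsinh}(1)$ is allowed.

## 4 Space Lower Bounds

In this section $\varphi$ is a classification loss.

The hard stream begins with $N$ rows $a_i=(\alpha_i,b_i)$. The *addresses* $\alpha_i\in\mathbb R^k$ are fixed, with $\|\alpha_i\|^2\le1/2$ and $k\le d/2$. The *payloads* $b_i\in\{\pm1/\sqrt{2D}\}^D$, where $D=d-k$, are independent and uniform.

The remaining rows make up a fraction $1-p$ of the stream. They steer the first $k$ coordinates of the minimizer towards a *probe* $v$. Define
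$$g_i=\varphi'(\langle\alpha_i,v\rangle),\qquad G=\frac1N\sum_ig_ib_i,\qquad x^\circ=\Big(v,-\frac p\gamma G\Big),\qquad\Delta=\frac1N\sum_i\big(\varphi'(\langle a_i,x^\circ\rangle)-g_i\big)a_i.$$
When $\Delta$ is small, the minimizer is close to $x^\circ$ and so reveals $G$. If the vectors $g=(g_i)$ span $\mathbb R^N$ robustly as $v$ varies, then they reveal the payloads.

**Lemma 3.** *Let $v$ be a random probe, independent of the payloads, with $\|v\|\le r$. Let $1/p$ be an integer, and suppose that $\gamma r$ and $p$ are both at most $\kappa^2/(4\max\{1,r\})$. Suppose that for some $\tau\ge10/N$,*
$$\mathbb E[gg^\top]\succeq\tau^2I,\qquad\mathbb E\|\Delta\|^2\le\frac{\tau^2}{50N}.$$
*Then accuracy $\varepsilon\le p^2\tau^2/(1000\gamma N)$ requires $\Omega(Nd/\log N)$ bits.*

For Gaussian probes, $\tau$ is controlled by polynomial approximation. For $t_0\in\mathbb R$, $\rho\ge1$ and $Z\sim\mathcal N(0,1)$, let
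$$E_q=\min_{\deg P<q}\Big(\mathbb E\big[(\varphi'(t_0+\rho Z/\sqrt q)-P(Z))^2\big]\Big)^{1/2}.$$

**Lemma 4.** *There are absolute constants $c\le1\le C_1,C_2$ with the following property. Suppose $r=2|t_0|+2C_1\rho$ satisfies $\gamma r^2\le\kappa^2/4$. Let $N=2^{q-1}$ and $0<\tau\le E_q/2$, and suppose that*
$$\min\{N,d\}\ge C_2\,q^2/(\gamma\tau)^2.\tag{2}$$
*Then accuracy $\varepsilon\le c\kappa^4\tau^2/(\gamma r^2N)$ requires $\Omega(Nd/q)$ bits.*

The degree $q$ is only logarithmic in $N$. For the hinge loss $E_q\ge c/\sqrt q$, so only logarithmic factors are lost.

**Theorem 3** (SVM). *There are absolute constants $\gamma_0,c,C$ such that the following holds. Let $\varepsilon<1/2$ and $\ell=\log(1/\varepsilon)$. If $\gamma\le\gamma_0$, $\varepsilon\le c\gamma/\ell^4$ and $d\ge C\ell^3/\gamma^2$, then solving (1) for the hinge loss requires*
$$\Omega\Big(\frac d{\gamma\varepsilon\,\ell^2}\Big)\text{ bits.}$$

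**Remark 1.** Andoni et al. (2020) include a regularized intercept, and Theorem 3 covers that version too. Replace each row $a$ by the labelled examples $(a,+1)$ and $(-a,-1)$. The objective is then convex and even in the intercept, so setting the intercept to zero never hurts, and doing so recovers (1).

**Theorem 4** (Logistic regression). *There are absolute constants $\gamma_0,C$ such that for $\gamma\le\gamma_0$, $\varepsilon\le\varepsilon_0(\gamma)$ and $d\ge1/\varepsilon$, solving (1) for the logistic loss requires $\Omega(d\varepsilon^{-1+C\sqrt\gamma})$ bits.*

### 4.1 Analyticity Is Necessary

Lemma 4 can also be read backwards. A small-space algorithm forces $E_q$ to decay geometrically, and geometric decay gives an analytic continuation.

**Theorem 5.** *Fix $\varphi$, $\gamma$ and $\eta\in(0,1/2]$. Suppose that for all small $\varepsilon$, problem (1) in dimension $d=\lceil1/\varepsilon\rceil$ can be solved with $O(d\varepsilon^{-1+\eta})$ bits. Then for all $t_0,\rho$ as in Lemma 4, $\varphi$ extends holomorphically to the disc $|z-t_0|<c\rho\eta^{3/2}$. Consequently, for all sufficiently small $\gamma$:*

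1. *if $\varphi$ is not real-analytic, no such $\eta$ exists;*
2. *if $\varphi$ is not entire, then $\eta=O_\varphi(\gamma^{1/3})$.*

Finally, the FD rate cannot be improved.

**Theorem 6.** *Fix a real-analytic classification loss and $\gamma>0$. For small $\varepsilon$ and $d\ge1/\varepsilon$, solving (1) requires $\Omega\big(d/(\sqrt\varepsilon\log(1/\varepsilon))\big)$ bits.*

## 5 Conclusion

The advantage of Frequent Directions over sampling extends from the squared loss to all analytic losses, and for small $\gamma$ to no other classification loss. In particular, sampling is optimal up to logarithms for high-dimensional SVMs.

Two gaps remain. For logistic regression with small $\gamma$, we determine the saving $\Theta(\sqrt\gamma)$ in the exponent but not its constant. Also, Theorem 2 carries the factor $d+1/\varepsilon$, so its bound need not be optimal when $d\ll1/\varepsilon$.

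## A Frequent Directions Properties

**Proof of Lemma 1.** By induction, the rows of $B_0$ are orthogonal to $V$. An FD step only combines existing rows with a residual orthogonal to $V$, and it outputs mutually orthogonal rows. Hence the extracted rows and the final rows of $B_0$ are all mutually orthogonal.

Before each step $\|B_0\|^2\le n/m$. So each extracted row has squared norm in $(n/m,\,n/m+1]$. The residuals have total squared norm at most $n$, so at most $m$ rows are extracted. For the same reason, the shrinkages $s$ in Fact 1 sum to at most $n/m$.

Thus $(A-Y)^\top(A-Y)$ is the sum of the outer products of these orthogonal rows, plus a matrix $\preceq(n/m)I$. Its norm is at most $2n/m+1\le3n/m$. ∎

**Proof of Lemma 2.** Every $T$ is a contraction, so $\|S\|\le1$ and $0\preceq Q\preceq I$. The matrix $SH$ is the FD sketch of $H$, and $\|H\|_F^2\le2n$. Summing Fact 1 over the stream gives
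$$H^\top QH=H^\top H-(SH)^\top SH\preceq(2n/m)I.$$
The last claim is the definition of $\tilde A$. ∎

## B Lifted Frequent Directions: Theory

### B.1 Proof of Theorem 1

For $w\in\mathbb R^n$ put $|w|=\|w\|/\sqrt n$ and $|w|_Q=(w^\top Qw/n)^{1/2}$. Lemma 2 and Cauchy–Schwarz give
$$|Qw|\le|w|_Q\le|w|,\qquad\tfrac1n\big|\langle w,Qw'\rangle\big|\le|w|_Q|w'|_Q,\qquad|H\xi|_Q\le\sqrt{2/m}\,\|\xi\|.\tag{3}$$

Fix $\|x\|\le R$ and a unit vector $u$. Let $t=Ax$, $w=Au$, $e=Qt$ and $e'=Qw$. Both $t$ and $w$ have the form $H\xi$, so $|t|_Q\le R\sqrt{2/m}$ and $|w|_Q\le\sqrt{2/m}$. Since $\tilde Ax=t-e$ and $\tilde Au=w-e'$,
$$\begin{aligned}n\langle u,\nabla f_A(x)-\nabla f_{\tilde A}(x)\rangle={}&\langle\varphi'(t),Qw\rangle+\langle w\circ\varphi''(t),Qt\rangle\\&+\langle w,\ \varphi'(t)-\varphi'(t-e)-\varphi''(t)\circ e\rangle\\&-\langle e',\ \varphi'(t)-\varphi'(t-e)\rangle.\end{aligned}\tag{4}$$

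**Remainder terms.** The entries of $w$ lie in $[-1,1]$. In absolute value, the third term is therefore at most $M\|e\|^2/2\le MR^2n/m$. The fourth is at most $M\|e\|\|e'\|\le2MRn/m$.

**Main terms.** Let $P(z)=\sum_jg_jz^j$ with $\sum_j(j+3)|g_j|\le\Lambda$. The functions
$$y\mapsto P(\langle y,x/R\rangle)\qquad\text{and}\qquad y\mapsto\langle y,u\rangle P(\langle y,x/R\rangle)$$
both have the form $\langle\Phi(y),\xi\rangle$ with $\|\xi\|\le\Lambda$. This is because their $j$-th terms pair $y^{\otimes j}$ or $y^{\otimes(j+1)}$ with a tensor of norm at most $|g_j|$. By (3), their vectors of values at $y_1,\dots,y_n$ have $Q$-seminorm at most $\Lambda\sqrt{2/m}$.

By Lemma 1,
$$|\varphi'(Ax)-\varphi'(Yx)|\le MR\sqrt{3/m},\qquad|Au\circ\varphi''(Ax)-Yu\circ\varphi''(Yx)|\le M(1+R)\sqrt{3/m}.$$
The triangle inequality now bounds both $|\varphi'(t)|_Q$ and $|w\circ\varphi''(t)|_Q$ by
$$M(1+R)\sqrt{3/m}+\delta+\Lambda\sqrt{2/m}.$$
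Applying the middle inequality of (3) to the first two terms of (4) finishes the proof. ∎

### B.2 Proof of Theorem 2

Constants here may depend on $\varphi,\gamma,h$.

Multiply $\varphi''$ by a smooth nonnegative cutoff that equals 1 on $[-R,R]$ and is compactly supported where $\varphi$ is analytic. Integrating twice gives a convex function that agrees with $\varphi$ on $[-R,R]$ and has bounded second and third derivatives. This changes neither $x^\star$ nor $f_A$ on the ball of radius $R$, so we use it in place of $\varphi$. Theorem 1 applies, as its proof does not use nonnegativity.

**Approximation.** In case 1, the Taylor coefficients of $\varphi'(Rz)$ and $\varphi''(Rz)$ decay geometrically. So $\delta=0$ and $\Lambda=O(1)$, and the bound of Theorem 1 is $O(1/m)$.

In case 2, put $\mu=1+\sqrt2=e^{\operatorname{arsinh}1}$ and choose $h'>h$ satisfying the same constraints as $h$. Both functions are holomorphic and bounded inside the Bernstein ellipse with parameter $\mu^{h'}$. Their Chebyshev coefficients are therefore $O(\mu^{-h'j})$ (Trefethen, 2013, Theorem 8.1). The absolute values of the monomial coefficients of the Chebyshev polynomial $T_j$ sum to $|T_j(i)|\le\mu^j$. Truncating at degree $q=\lfloor\frac12\log_\mu m\rfloor$ gives
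$$\delta=O(m^{-h'/2}),\qquad\Lambda=O(q^2m^{(1-h')/2}).$$
In both cases the bound of Theorem 1 is $O(m^{-(1+h)/2})$.

**Sampling.** Take $m=\lceil C\varepsilon^{-1/(1+h)}\rceil$ and $K=\lceil C/\varepsilon\rceil\ge m$. Draw $K$ independent uniform indices in advance, and feed the corresponding matrix $A'$ to Algorithm 1 as its rows arrive. This uses $O(m(d+K))$ words.

Since $\nabla f_A(x^\star)=0$, we have $\mathbb E\|\nabla f_{A'}(x^\star)\|^2=O(1/K)$. By Markov's inequality and Theorem 1, with probability at least $2/3$ the output $\tilde A$ satisfies
$$\|\nabla f_{\tilde A}(x^\star)\|^2=O(1/K+m^{-(1+h)}).$$

Let $\hat x$ minimize the $\gamma$-strongly convex function $f_{\tilde A}$ over $\|x\|\le R$. Then $\|\hat x-x^\star\|\le\|\nabla f_{\tilde A}(x^\star)\|/\gamma$. Smoothness gives
$$f_A(\hat x)-f_A(x^\star)\le\tfrac12(M+\gamma)\|\hat x-x^\star\|^2,$$
which is at most $\varepsilon$ for large $C$. ∎

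### B.3 Rounding

Round newly computed numbers towards zero, to precision $\nu$, after each row. Call an error *small* if it is at most $\nu\cdot\operatorname{poly}(K,d)$. Take $V$ to be the Gram–Schmidt basis of the stored directions, and project $B_0$ off $V$ before each step.

Each step of either sketch is then an exact step followed by a small perturbation. So the sums of Fact 1 in Appendix A acquire only small errors. The difference between the stored copy of $SA$ and the true product is multiplied by a contraction and increased by a small amount at each step, so it stays small. The same holds for the excess of $\|S\|$ over 1, which a final rescaling removes.

Hence Lemmas 1 and 2, and therefore Theorem 1, hold up to small additive errors. It suffices to take $\nu=1/\operatorname{poly}(K,d)$.

## C Space Lower Bounds: Theory

### C.1 Proof of Lemma 3

**Steering.** Given $v$, put $y=\gamma v+\frac pN\sum_ig_i\alpha_i$. Then $\|y\|\le\kappa^2/(2\max\{1,r\})$. We claim that there are $\theta\in[0,2/\kappa]$ and $\psi\in\partial\varphi(\theta\langle y,v\rangle)$ with
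$$(1-p)\,\theta\psi=-1.$$
The set of pairs $(\theta,\psi)$ in this range is connected. At $\theta=0$ the left side is 0. At $\theta=2/\kappa$ we have $\theta\langle y,v\rangle\le\kappa$, so some $\psi\le-\kappa$ is available, and the left side is at most $-1$. This proves the claim.

Complete the stream with $N(1/p-1)$ copies of the row $(\theta y,0)$. This row has norm at most 1 and does not depend on the payloads. One subgradient of the objective at $x^\circ$ is
$$\frac pN\sum_i\varphi'(\langle a_i,x^\circ\rangle)a_i-(y,0)+\gamma x^\circ=p\Delta.$$
Strong convexity gives $\|x^\star-x^\circ\|\le p\|\Delta\|/\gamma$.

**Estimating $G$.** Run $O(\log N)$ independent copies of the algorithm. Let $\mathcal M$ be their memory after the first $N$ rows. For any $v$, we can finish the runs from $\mathcal M$ and the random strings.

Each successful output lies within $\zeta=\sqrt{2\varepsilon/\gamma}$ of $x^\star$. Select an output that is within $2\zeta$ of a majority of the outputs, or any output if there is none. With probability at least $1-N^{-3}$ it is within $3\zeta$ of $x^\star$.

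Multiply its last $D$ coordinates by $-\gamma/p$ and project onto the unit ball, which contains $G$. Call the result $\hat G(v)$. Then
$$\mathbb E\|\hat G-G\|^2\le\frac{36\gamma\varepsilon}{p^2}+2\,\mathbb E\|\Delta\|^2+\frac4{N^3}\le\frac{\tau^2}{8N}.$$

**Decoding.** In $L^2$ of the probe distribution, project $\hat G$ onto the space of functions $v\mapsto\frac1N\sum_ig_i(v)\hat b_i$ with $\hat b_i\in\mathbb R^D$. This space contains $G$. Since $\mathbb E[gg^\top]\succeq\tau^2I$, the coefficients of the projection satisfy
$$\frac{\tau^2}{N^2}\sum_i\|\hat b_i-b_i\|^2\le\mathbb E_v\|\hat G-G\|^2.$$
Hence $\mathbb E\sum_i\|\hat b_i-b_i\|^2\le N/8$.

Each wrong sign contributes at least $1/(2D)$ to this sum. So in expectation at most a quarter of the $ND$ payload signs are decoded wrongly. The decoder uses only $\mathcal M$ and randomness independent of the payloads. By Fano's inequality, $\mathcal M$ has $\Omega(ND)$ bits. ∎

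### C.2 Proof of Lemma 4

Choose unit vectors $c_1,\dots,c_N\in\mathbb R^{12q}$ with $|\langle c_i,c_j\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $\alpha_i=(1,c_i)/2$. Since $\gamma,\tau\le1$, condition (2) ensures $k\le d/2$ and $\tau^2\ge C_2/N$.

Let $\sigma=\rho/\sqrt q$ and $u\sim\mathcal N(0,\sigma^2I)$. For a large absolute $C_1$, the event $\|u\|>C_1\rho$ has probability at most $N^{-4}$. Take $v=0$ on that event and $v=2(t_0,u)$ otherwise. Off the event,
$$\langle\alpha_i,v\rangle=t_i:=t_0+\langle c_i,u\rangle.$$
Choose $p\in[\kappa^2/8r,\kappa^2/4r]$ with $1/p$ an integer. It remains to check the two displayed hypotheses of Lemma 3.

**The second-moment matrix.** Let $\lambda_j$ be the orthonormal Hermite coefficients of $z\mapsto\varphi'(t_0+\sigma z)$. Then
$$\mathbb E[\varphi'(t_i)\varphi'(t_l)]=\sum_j\lambda_j^2\langle c_i,c_l\rangle^j.$$
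Each matrix $(\langle c_i,c_l\rangle^j)_{i,l}$ is positive semidefinite. For $j\ge q$, its off-diagonal absolute row sums are at most $N2^{-q}=1/2$, so it is $\succeq I/2$. Since $\sum_{j\ge q}\lambda_j^2=E_q^2$ and $|\varphi'|\le1$,
$$\mathbb E[gg^\top]\succeq(E_q^2/2-N^{-3})I\succeq\tau^2I.$$

**The residual.** Given $v$ and $b_i$, the quantity $\sum_{j\ne i}g_j\langle b_j,b_i\rangle$ is a sum of at most $ND$ independent signs with weights at most $1/D$. By Hoeffding's inequality, with probability at least $1-N^{-4}$, every $i$ satisfies
$$\frac p\gamma|\langle G,b_i\rangle|\le s:=\frac1\gamma\Big(\frac1N+C\sqrt{\frac q{Nd}}\Big).$$

Outside the two exceptional events, monotonicity of $\varphi'$ gives $\|\Delta\|\le\frac1N\sum_iJ(t_i)$, where $J(t)=\varphi'(t+s)-\varphi'(t-s)$. Here $0\le J\le2$ and $\int J\le4s$.

Each $t_i$ has density $O(1/\sigma)$. Each pair of distinct $t_i,t_l$ has joint density $O(1/\sigma^2)$, because their correlation is at most $1/2$ in absolute value. Also $\|\Delta\|\le2$ always. Therefore
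$$\mathbb E\|\Delta\|^2\le C\Big(\frac{s^2}{\sigma^2}+\frac s{\sigma N}+\frac1{N^4}\Big).$$
By (2) and $\rho\ge1$,
$$\frac s\sigma\le\frac{Cq}{\gamma\sqrt{N\min\{N,d\}}}\le\frac{C\tau}{\sqrt{C_2N}}.$$
As $\tau\ge\sqrt{C_2/N}$, a large enough $C_2$ gives $\mathbb E\|\Delta\|^2\le\tau^2/(50N)$. ∎

### C.3 Proofs of Theorems 3 and 4

We bound $E_q$ from below by testing against $\sin(\xi Z)$, where $\xi=2\sqrt q$. The squared moduli of the Hermite coefficients of $e^{i\xi Z}$ are the Poisson$(\xi^2)$ probabilities. So the part of $\sin(\xi Z)$ of degree below $q$ has squared norm at most
$$\Pr[\operatorname{Poisson}(4q)<q]\le2^qe^{-2q}\le e^{-q}.$$
Since $|\varphi'|\le1$, with $\sigma=\rho/\sqrt q$ we obtain
$$E_q\ge\mathbb E[\varphi'(t_0+\sigma Z)\sin(\xi Z)]-e^{-q/2}.\tag{5}$$

For the logistic loss,
$$\varphi'(t)=-\frac12+\frac12\tanh\frac t2=-\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.$$
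Hence, for every $\sigma>0$,
$$\mathbb E[\varphi'(\sigma Z)\sin(\xi Z)]=\int_0^\infty\frac{e^{-(\sigma\omega-\xi)^2/2}-e^{-(\sigma\omega+\xi)^2/2}}{2\sinh\pi\omega}\,d\omega\ge\frac1{4\sigma\sinh(3\pi\sqrt q/\sigma)}.\tag{6}$$
The integrand is nonnegative, and the inequality keeps only the range $\xi\le\sigma\omega\le\xi+1$.

**Proof of Theorem 3.** Take $t_0=1$ and $\rho=1$. Then $r$ is an absolute constant, and we set $\gamma_0=1/(4r^2)$.

For the hinge loss, the function in (5) is $-\mathbf 1\{Z\le0\}$. This is almost surely the limit of the logistic $\varphi'(\sigma Z)$ as $\sigma\to\infty$. Taking that limit in (6) and using (5) gives $E_q\ge1/(40\sqrt q)$ for large $q$.

Put $\tau=1/(80\sqrt q)$, and let $q$ be the largest integer for which $\varepsilon$ meets the accuracy condition of Lemma 4. Then $q=\Theta(\ell)$ and $N=\Theta(1/(\gamma\varepsilon\ell))$. Condition (2) reads $\min\{N,d\}\ge C\ell^3/\gamma^2$, which holds by hypothesis. The bound $\Omega(Nd/q)$ is the claim. ∎

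**Proof of Theorem 4.** Take $t_0=0$, $r=1/(6\sqrt\gamma)$ and $\rho=r/(2C_1)$. For small $\gamma_0$ and large $q$, (5) and (6) give
$$E_q\ge\frac{e^{-3\pi q/\rho}}{2\rho}-e^{-q/2}\ge2N^{-C'\sqrt\gamma},$$
where $C'$ is absolute and $C'\sqrt\gamma\le1/4$.

Put $\tau=N^{-C'\sqrt\gamma}$, and again take the largest $q$ meeting the accuracy condition. Then $c\,\varepsilon^{-1+2C'\sqrt\gamma}\le N\le1/\varepsilon\le d$, and (2) holds for small $\varepsilon$. Lemma 4 gives the result, with the factor $1/q$ absorbed into the exponent. ∎

### C.4 Proof of Theorem 5

Suppose that $E_q\ge2N^{-\eta/4}$ for infinitely many $q$. For large such $q$, apply Lemma 4 with $\tau=N^{-\eta/4}$, $\varepsilon=\Theta(N^{-1-\eta/2})$ and $d=\lceil1/\varepsilon\rceil$. It requires $\Omega(Nd/q)$ bits, while the assumed algorithm uses $O(dN^{1-\eta/2})$. This is a contradiction, so $E_q^2=O(2^{-\eta q/2})$.

Let $b=\rho\sqrt{\eta\ln2/2}$ and $\mathcal I=[t_0-b,t_0+b]$. On $\mathcal I$, the density of $t_0+\rho Z/\sqrt q$ is $\Omega(2^{-\eta q/4})$. So in $L^2(\mathcal I)$, the function $\varphi'$ is within $O(2^{-\eta q/8})$ of a polynomial of degree below $q$. Its orthonormal Legendre coefficients on $\mathcal I$ are thus $O(2^{-\eta j/8})$.

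The Legendre polynomials satisfy $|P_j|\le\vartheta^j$ on the Bernstein ellipse with parameter $\vartheta$. The Legendre series therefore converges locally uniformly inside the ellipse with parameter $2^{\eta/8}$, rescaled to $\mathcal I$. Its semi-minor axis is $b\sinh(\eta\ln2/8)\ge c\rho\eta^{3/2}$. The holomorphic sum equals $\varphi'$ almost everywhere on $\mathcal I$, and integrating gives the extension of $\varphi$.

For the first consequence, take $\rho=1$ and a point $t_0$ at which $\varphi$ is not analytic. For the second, take $t_0=0$ and $\rho=\kappa/(4C_1\sqrt\gamma)$. If $\varphi$ is not entire, then $\eta^{3/2}/\sqrt\gamma$ is bounded by a constant depending only on $\varphi$. ∎

### C.5 Proof of Theorem 6

Fix $0<r\le1$ with $\gamma r\le\kappa^2/4$. The loss is nonnegative with $\varphi'(0)<0$, so it is not affine. Being analytic and convex, it then has $\chi:=\varphi'(r/2)-\varphi'(0)>0$.

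Take $\alpha_i=e_i/2\in\mathbb R^N$, where $N\le d/2$. Let $v=0$ with probability $1/2$, and otherwise let $v=re_i$ for a uniform $i$. For a unit vector $w$, put $z=\varphi'(0)\sum_iw_i$. Then
$$\mathbb E\langle g,w\rangle^2=\frac1{2N}\sum_i\big(z^2+(z+\chi w_i)^2\big)\ge\frac{\chi^2}{4N}=:\tau^2.$$

Independence of the payloads gives $\mathbb E\langle G,b_i\rangle^2\le1/N^2+1/(ND)\le2/N^2$. For $p\le\gamma$, all arguments of $\varphi'$ in $\Delta$ lie in $[-2,2]$. If $M$ bounds $\varphi''$ there, then
$$\mathbb E\|\Delta\|^2\le2\Big(\frac{Mp}{\gamma N}\Big)^2.$$
A sufficiently small constant $p$ makes this at most $\tau^2/(50N)$. Lemma 3 now applies with $N=\Theta(1/\sqrt\varepsilon)$. ∎
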